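# A Sharp Threshold for First-order Convex Optimization over Several Wasserstein Balls in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a Wasserstein differentiable, geodesically convex functional over a nonempty intersection of $k$ balls in the 2-Wasserstein space over $\mathbb R^d$. For one ball, the first-order conditions of Lanzetti, Bolognani, and Dörfler certify global optimality. We determine how much of this survives when $k\ge2$ and $d\ge4$. If the radii may be enlarged by the factor $2/\sqrt3$, a convex relaxation yields a measure whose cost is at most the original optimal value. For Lipschitz functionals, any positive accuracy is then reached with a number of gradient evaluations that depends on neither the dimension nor the centers. No smaller factor has this property. Below $2/\sqrt3$, two balls in dimension four can force every randomized first-order method to use exponentially many evaluations in the number of atoms of the centers, even for smooth functionals and a fixed small accuracy. For explicitly given polyhedral convex functionals, the problem is NP-hard below the same factor.

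## 1. Introduction

When several sources of information constrain an unknown probability measure, one is led to the problem

$$
J^\ast:=\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\{J(\mu):\ W_2(\mu,\nu_i)\le r_i,\ \ i=1,\dots,k\}.\tag{1.1}
$$

Here $W_2$ is the Wasserstein distance, the centers $\nu_i$ have finite second moments, and the radii $r_i$ are positive. We assume throughout that (1.1) is feasible. Our interest is in convex functionals $J$, as in the following two settings.

**Example 1.1 (several data sources).** Each $\nu_i$ is the empirical measure of a biased sample, and $r_i$ bounds its distance from the true distribution [22]. Problem (1.1) asks for the smallest value of a risk functional, such as mean-variance, that is compatible with all the sources.

**Example 1.2 (joint choice of a decision and a distribution).** In distributionally favorable optimization [14], an expected loss is minimized over both a decision $p\in P$ and a distribution. This is (1.1) with $J(\mu)=\min_{p\in P}\int f(p,x)\,d\mu(x)$. If $P$ is convex and $f$ is jointly convex, then $J$ is geodesically convex.

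The case $k=1$ is well understood. Wasserstein balls need not be geodesically convex. Nevertheless, Lanzetti, Bolognani, and Dörfler [15, §3.3] proved that Karush–Kuhn–Tucker (KKT) conditions on a ball imply global optimality when $J$ is convex along generalized geodesics. Their proof interpolates along a curve based at the center, on which the squared distance to that center is convex [2, §9.2]. The accelerated methods of [19, 23] likewise work in a Hilbert space attached to one reference measure. With two centers, however, a curve adapted to one constraint is in general not adapted to the other.

For general feasible sets, Lanzetti, Terpin, and Dörfler [16] obtained necessary conditions. For intersections of balls, Rychener, Esteban-Pérez, Morales, and Kuhn [22] showed that worst-case expectations of piecewise concave losses are tractable when $k$ or $d$ is fixed. Their objective is linear in the measure. Hardness results for the related barycenter problem let both $k$ and $d$ grow [1], or restrict the number of atoms of the solution [6]. These results do not determine whether convexity of a nonlinear $J$ remains useful once a second ball is present.

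We answer this question by measuring how much the balls must be enlarged. For $c>0$, put

$$
\mathcal C_c:=\{\mu\in\mathcal P_2(\mathbb R^d):\ W_2(\mu,\nu_i)\le c\,r_i\ \text{ for all } i\}.
$$

We call $\mu$ a *$(c,\varepsilon)$-solution* if $\mu\in\mathcal C_c$ and $J(\mu)\le J^\ast+\varepsilon$. The benchmark $J^\ast$ always refers to the original radii. The critical value of $c$ turns out to be

$$
\kappa:=2/\sqrt3\approx1.155 .
$$

**Contributions.** We prove an upper bound and two matching lower bounds.

1. For Wasserstein differentiable, geodesically convex $J$ and any $k,d$, we give first-order conditions that involve $k$ gradients and yield a $(\kappa,0)$-solution. They can be met whenever (1.1) is strictly feasible (Theorem 3.2). If $J$ is also $G$-Lipschitz, then $k\lceil G^2\sum_i r_i^2/\varepsilon^2\rceil$ evaluations of $J$ and its gradient produce a $(\kappa,\varepsilon)$-solution (Theorem 3.4).
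2. For every $c\in[1,\kappa)$ there is $\varepsilon>0$ such that finding a $(c,\varepsilon)$-solution with probability $1/2$ can require $e^{\Omega(N)}$ evaluations. This holds for $k=2$, $d=4$, centers with $4N$ atoms each, and convex functionals that are 1-Lipschitz and 1-smooth (Theorem 4.2).
3. For the same $c$, $k$, $d$ and some fixed $\varepsilon>0$, the problem is NP-hard for polyhedral functionals of the form in Example 1.2 (Theorem 5.1). At the factor $\kappa$, these instances reduce to second-order cone programs of polynomial size (Proposition 3.6).

Our relaxation uses barycentric projections, which are standard in optimal transport [2] and central to weak transport [12]. Hiding an optimum from an oracle is a classical method [18]. Our version draws on the symmetry gaps of Vondrák [24] and on oracle lower bounds for radii of convex bodies [8]. The NP-hardness proof follows the route from two-prover games to quadratic maximization over polytopes [5, 7] and uses the long code [4]. To our knowledge, the relaxation with its rounding bound, the matching hard instances, and the resulting threshold are new.

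**Organization.** Section 2 fixes the notions of convexity and the oracle model. Section 3 presents the relaxation and its optimality conditions. Sections 4 and 5 contain the lower bounds, and Section 6 lists what remains open. Appendix A states the standard tools we use, and Appendix B contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_k$ for the probability simplex in $\mathbb R^k$, $\mathbf e_j$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. Random vectors are square integrable, with inner product $\langle X,Y\rangle_2=\mathbb E\langle X,Y\rangle$ and norm $\|\cdot\|_2$. Thus $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|_2$ over $X\sim\mu$ and $Y\sim\nu$, and $W_1\le W_2$ is the corresponding minimum of $\mathbb E\|X-Y\|$. We abbreviate $J(\operatorname{law}X)$ by $J[X]$ and denote the pushforward of $\nu$ under a map $a$ by $a_\#\nu$.

## 2. Convexity and First-order Information in the Wasserstein Space

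This section recalls the calculus we need, defines first-order methods, and introduces the functionals used in the lower bounds. All functionals are real-valued on $\mathcal P_2(\mathbb R^d)$.

### 2.1. Convexity and Differentiability

**Definition 2.1 (convexity).** A functional $J$ is *totally convex* if

$$
J[(1-t)X+tX']\le(1-t)J[X]+tJ[X']\qquad\text{for all }t\in[0,1]
$$

and all jointly distributed $X,X'$. It is *geodesically convex* if every two measures have an optimal coupling $(X,X')$ for which this inequality holds.

The name total convexity comes from [9]. In [15] the same property is called convexity along any interpolating curve.

A functional is *Wasserstein differentiable* if for each $\mu$ there is $\xi\in L^2(\mu;\mathbb R^d)$ such that

$$
J[X']=J[X]+\langle\xi(X),X'-X\rangle_2+o(\|X'-X\|_2)
$$

over optimal couplings $(X,X')$ with $X\sim\mu$. The *Wasserstein gradient* $\nabla J(\mu)$ is the unique such $\xi$ in the closure of the gradients of test functions.

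**Proposition 2.2 (differentiable convex functionals [15, §2.3], [20, Theorem 1.1]; see also [11]).** *Let $J$ be Wasserstein differentiable and geodesically convex. Then $J$ is continuous and totally convex. Moreover, for $X\sim\mu$ and any $H$ on the same probability space,*

$$
J[X+H]=J[X]+\langle\nabla J(\mu)(X),H\rangle_2+o(\|H\|_2).\tag{2.1}
$$

By total convexity, the remainder in (2.1) is nonnegative. The next fact is familiar from law-invariant risk measures [10].

**Lemma 2.3 (conditioning lowers the cost).** *If $J$ is continuous and totally convex, then $J[\mathbb E(X\mid Y)]\le J[X]$ for all $X,Y$.*

### 2.2. First-order Methods

A *query* at $\mu\in\mathcal P_2(\mathbb R^d)$ returns $J(\mu)$ and the whole vector field $\nabla J(\mu)$. A *first-order method* knows the centers and radii, makes queries adaptively, and outputs a measure. It may use randomness, query infeasible measures, and perform unlimited computation between queries.

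We say that $J$ is *$\beta$-smooth* if the remainder in (2.1) is always at most $\frac\beta2\|H\|_2^2$.

**Definition 2.4 (regular functionals).** A functional is *regular* if it is Wasserstein differentiable, geodesically convex, 1-Lipschitz for $W_2$, and 1-smooth.

### 2.3. Optimized Expected Values

**Proposition 2.5 (optimized expected values).** *Let $P\subset\mathbb R^m$ be nonempty, compact, and convex. Let $f:\mathbb R^m\times\mathbb R^d\to\mathbb R$ be jointly convex and $L$-Lipschitz in its second argument, and set*

$$
J_{f,P}(\mu):=\min_{p\in P}\int f(p,x)\,d\mu(x).\tag{2.2}
$$

*(i) The functional $J_{f,P}$ is totally convex and $L$-Lipschitz for $W_1$, hence also for $W_2$.*

*(ii) If each $f(p,\cdot)$ has a $\beta$-Lipschitz gradient, then $J_{f,P}$ is Wasserstein differentiable and $\beta$-smooth. Its gradient at $\mu$ is $\nabla_xf(p,\cdot)$ for every minimizer $p$ in (2.2).*

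We call $J_{f,P}$ *polyhedral* if $P$ is a polytope given by linear inequalities and $f$ is the maximum of an explicit finite list of affine functions of $(p,x)$.

## 3. Optimality Conditions for Several Balls

### 3.1. A Convex Relaxation

A *plan* $\gamma$ is the law of a tuple $(X,Y_1,\dots,Y_k)$ of random vectors with $Y_i\sim\nu_i$. It is *feasible* if $\|X-Y_i\|_2\le r_i$ for all $i$. Its barycentric projections, and the measures they induce, are

$$
a_i^\gamma(y):=\mathbb E(X\mid Y_i=y),\qquad \mu_i^\gamma:=(a_i^\gamma)_\#\nu_i .
$$

The cost $J[X]$ need not be convex under mixtures of plans. Each $a_i^\gamma$, however, is affine under mixtures, because the law of $Y_i$ is fixed. For totally convex $J$, the following problem is therefore convex:

$$
R^\ast:=\inf_{\gamma\text{ feasible}}R(\gamma),\qquad R(\gamma):=\max_{i\in[k]}J(\mu_i^\gamma).\tag{3.1}
$$

Each $\mu_i^\gamma$ lies in the $i$th ball, but possibly not in the others. The next theorem merges these $k$ measures into one.

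**Theorem 3.1 (relaxation and rounding).** *Let $J$ be continuous and totally convex.*

*(i) The infimum in (3.1) is attained, and $R^\ast\le J^\ast$.*

*(ii) For every feasible plan $\gamma$ there is $\theta\in\Delta_k$, not depending on $J$, such that $Z:=\sum_j\theta_ja_j^\gamma(Y_j)$ satisfies*

$$
\|Z-Y_i\|_2\le\kappa\,r_i\quad\text{for all }i,\qquad J[Z]\le R(\gamma).\tag{3.2}
$$

*For $k=1$, the factor $\kappa$ can be replaced by $1$.*

We call the law of such a $Z$ a *rounding* of $\gamma$. It belongs to $\mathcal C_\kappa$.

### 3.2. First-order Conditions

**Theorem 3.2 (first-order conditions for several balls).** *Let $J$ be Wasserstein differentiable and geodesically convex. Let $\gamma$ be a feasible plan, and put $g_i:=\nabla J(\mu_i^\gamma)\circ a_i^\gamma$. Suppose there are $\omega\in\Delta_k$ and $\lambda\in[0,\infty)^k$ such that*

*(i) $J(\mu_i^\gamma)=R(\gamma)$ whenever $\omega_i>0$;*

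*(ii) $\lambda_i(\|X-Y_i\|_2^2-r_i^2)=0$ for all $i$;*

*(iii) $\sum_i\big(\omega_ig_i(Y_i)+2\lambda_i(X-Y_i)\big)=0$ almost surely;*

*(iv) the law of $(Y_1,\dots,Y_k)$ maximizes $\big\|\sum_i(2\lambda_iY_i-\omega_ig_i(Y_i))\big\|_2$ among all couplings of the centers.*

*Then $\gamma$ solves (3.1), and every rounding of $\gamma$ is a $(\kappa,0)$-solution of (1.1).*

*Conversely, if some $\mu_0$ satisfies $W_2(\mu_0,\nu_i)<r_i$ for all $i$, then every solution of (3.1) admits such $\omega$ and $\lambda$.*

**Remark 3.3.** For $k=1$, conditions (i) and (iv) are automatic. If $\lambda_1>0$, then (iii) makes $X$ a function of $Y_1$ and becomes $\nabla J(\mu)(X)+2\lambda_1(X-Y_1)=0$ with $X\sim\mu$. This is the stationarity condition of [15, §3.3]. For $k=2$, condition (iv) says that the two vectors $2\lambda_iY_i-\omega_ig_i(Y_i)$ are optimally coupled.

If the constraints must hold exactly, one can apply the theorem with radii $r_i/\kappa$, provided those balls intersect. The rounding is then feasible for (1.1) and at least as good as every measure in $\mathcal C_{\sqrt3/2}$.

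### 3.3. Solving the Relaxation

Problem (3.1) can be posed in a Hilbert space, where the subgradient method applies.

**Theorem 3.4 (query complexity).** *Let $J$ be Wasserstein differentiable, geodesically convex, and $G$-Lipschitz for $W_2$, with $G>0$. For every $\varepsilon>0$, a deterministic first-order method finds a $(\kappa,\varepsilon)$-solution with at most*

$$
k\Big\lceil\frac{G^2(r_1^2+\dots+r_k^2)}{\varepsilon^2}\Big\rceil
$$

*queries. For $k=1$, it finds a $(1,\varepsilon)$-solution.*

One can also treat the balls separately and then interpolate. This gives the weaker factor $\sqrt2$ in general, but does better when the balls nearly coincide.

**Proposition 3.5 (balls with large overlap).** *Let $J$ be as in Theorem 3.4, and suppose $\mathcal C_\vartheta\neq\emptyset$ for some $\vartheta\in(0,1]$. Then $\sum_i\lceil G^2r_i^2/\varepsilon^2\rceil$ queries suffice to find a $(\sqrt{1+\vartheta^2},\varepsilon)$-solution.*

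These bounds count only queries. For explicit data, the relaxation is a finite convex program.

**Proposition 3.6 (polyhedral functionals).** *Let $J$ be polyhedral, and let each center be supported on at most $m$ points. Then (3.1) is equivalent to a second-order cone program of size polynomial in $m^k$, $k$, $d$, and the description of $J$. A rounding is obtained by solving $k$ convex quadratic inequalities over $\Delta_k$.*

## 4. A Matching Lower Bound for First-order Methods

We now show that $\kappa$ cannot be improved. The construction depends on an integer $n\ge2$ and lives in $\mathbb R^{n+1}$. Set

$$
t:=\frac n{2(n-1)},\qquad r^2:=\frac{n^2}{4(n-1)},\qquad \kappa_n^2:=\frac{(n+3)(n-1)}{n^2}.
$$

Then $t\le1$, $\kappa_n>1$, $\kappa_n^2r^2=(n+3)/4$, and $\kappa_3=\kappa$. Fix $c\in[1,\kappa_n)$, put

$$
\delta:=(\kappa_n^2-c^2)r^2,
$$

and choose a rational $\eta\in(0,1]$ with $4\sqrt n\,\eta\le\delta$. For an integer $N\ge1$, let $M:=2nN$ and $D:=2MN/\eta$.

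### 4.1. Two Balls with Many Common Points

Let $\mathcal V_1$ and $\mathcal V_2$ be the sets of vectors in $\{-1,1\}^n$ whose coordinates have product $1$ and $-1$, respectively. Define

$$
\nu_i:=\text{the uniform measure on }\mathcal V_i\times\{D,2D,\dots,ND\},\qquad r_1=r_2=r.\tag{4.1}
$$

The last coordinate divides each center into $N$ distant blocks.

For $s\in[n]^N$, let $\sigma_s$ be the law of $(U,D\ell)$, where $\ell$ is uniform on $[N]$. Given $\ell$, the coordinate $U_{s_\ell}$ is zero, and the other coordinates of $U$ are independent and uniform on $\{-t,t\}$. We will see that all $n^N$ measures $\sigma_s$ lie in both balls.

The case $n=3$ explains the constant. In each block, the centers are the two tetrahedra inscribed in a cube, and they can be matched along any coordinate direction. The measure $\sigma_s$ chooses a direction and sits on the corners of a square perpendicular to it, at squared distance $9/8$ from each center. The Minkowski average of the three solid squares is $[-\frac12,\frac12]^3$. For a measure on this smaller cube, the squared distances to the two centers average at least $3/2$. The ratio of these two numbers is $4/3=\kappa^2$.

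### 4.2. The Hard Functionals

For $q,u\in\mathbb R^n$, define

$$
h(q,u):=\sum_{j=1}^n\big(|u_j|-t(1-q_j)\big)_+=\max_{\zeta\in\{-1,0,1\}^n}\sum_{j=1}^n\big(\zeta_ju_j-t|\zeta_j|(1-q_j)\big).\tag{4.2}
$$

For $q\in\Delta_n$, this penalizes points outside the box with half-sides $t(1-q_j)$. We give each block its own box. For $p=(p_1,\dots,p_N)\in(\mathbb R^n)^N$ and $x=(u,z)\in\mathbb R^n\times\mathbb R$, let

$$
f(p,x):=\max_{m\in[N]}\Big\{h(p_m,u)+M\Big(\frac{2mz}{D}-m^2\Big)\Big\}-\frac MN\sum_{m=1}^Nm^2.\tag{4.3}
$$

This is a maximum of $3^nN$ affine functions of $(p,x)$. It is $\sqrt{n+1}$-Lipschitz in $x$, since $2Mm/D\le\eta\le1$.

Let $\bar q:=(1/n,\dots,1/n)$ and $p^s:=(\mathbf e_{s_1},\dots,\mathbf e_{s_N})$. For $\rho>0$, put

$$
\mathcal B_\rho:=\Big\{p:\ \frac1N\sum_{\ell=1}^N\|p_\ell-\bar q\|^2\le\rho^2\Big\}.
$$

Every $p^s$ belongs to $\mathcal B_1$. Both lower bounds rest on the following gap.

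**Proposition 4.1 (gap).** *Let $P\subset\mathcal B_1$ be nonempty, compact, and convex.*

*(i) Every $\sigma_s$ belongs to $\mathcal C_1$. If $p^s\in P$, then $J_{f,P}(\sigma_s)\le0$.*

*(ii) If $P\subset\mathcal B_\eta$, then $J_{f,P}\ge\delta/2$ on $\mathcal C_c$.*

### 4.3. The Lower Bound

We compare the parameter set $\mathcal B_\eta$ with its convex hull with one random point $p^s$. By Proposition 4.1, these two sets lead to very different optimal values. After smoothing $f$, a given query distinguishes them only with exponentially small probability.

**Theorem 4.2 (oracle lower bound).** *Let $n\ge2$ and $1\le c<\kappa_n$. There are $\varepsilon,\eta>0$, depending only on $n$ and $c$, such that the following holds for every $N$ and the balls (4.1). For every randomized first-order method that makes at most $T$ queries, there is a regular functional on which it outputs a $(c,\varepsilon)$-solution with probability at most*

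$$
(T+1)\,e^{-\eta^2N}.
$$

*For $n=3$, this covers every $c\in[1,2/\sqrt3)$, with two centers of $4N$ atoms each in $\mathbb R^4$.*

The same instances limit optimality conditions, however they are formulated.

**Corollary 4.3 (first-order tests cannot characterize optimality).** *In the setting of Theorem 4.2, let $T+1<e^{\eta^2N}$. Consider a deterministic test that receives $\mu\in\mathcal C_c$, makes at most $T$ queries, and accepts whenever $J$ is regular and $\mu$ minimizes $J$ over $\mathcal C_c$. Then, for some regular $J$, it accepts a measure $\mu\in\mathcal C_c$ with*

$$
J(\mu)\ge\inf_{\mathcal C_1}J+2\varepsilon .
$$

A necessary KKT condition on $\mathcal C_c$ is such a test with $T=1$. Thus, on two balls, it can hold at a point that is beaten even by a measure in the smaller set $\mathcal C_1$.

**Remark 4.4.** The lower bound persists in several directions.

First, it extends to all $k\ge2$ by repeating a ball, and to all $d\ge n+1$ by adding coordinates that $J$ ignores.

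Second, the centers can have smooth positive densities. Given $c'\in[1,\kappa_n)$, take $c\in(c',\kappa_n)$. Convolve the centers with a Gaussian that moves them by at most $\alpha$ in $W_2$, and use the radius $r+\alpha$. The new intersection contains $\mathcal C_1$. Its $c'$-enlargement lies in $\mathcal C_c$ as soon as $c'(r+\alpha)+\alpha\le cr$.

Third, the balls can nearly coincide. In (4.1) we have $W_2(\nu_1,\nu_2)=2$, so $\mathcal C_\vartheta\ne\emptyset$ for $\vartheta=1/r$, which tends to zero as $n\to\infty$. Since $\kappa_n^2=1+(2n-3)/n^2\ge1+\vartheta^2/4$, the order $\vartheta^2$ of the loss in Proposition 3.5 cannot be improved uniformly in the dimension.

## 5. NP-hardness for Polyhedral Functionals

The threshold is unchanged when the functional is given explicitly. Below, the centers, the squared radii, and the data of $J$ are rational.

**Theorem 5.1 (NP-hardness).** *Let $n\ge2$ and $1\le c<\kappa_n$. There is $\varepsilon>0$ for which the following is NP-hard. Given two balls of the form (4.1) and a 1-Lipschitz polyhedral functional $J$, distinguish*

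$$
\inf_{\mathcal C_1}J\le0\qquad\text{from}\qquad\inf_{\mathcal C_c}J\ge2\varepsilon .
$$

*In particular, this holds for two balls in dimension four and every $c\in[1,2/\sqrt3)$.*

A polyhedral functional can be evaluated at a finitely supported rational measure by linear programming. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a $(c,\varepsilon)$-solution in this form.

## 6. Conclusions

For differentiable Lipschitz convex functionals, $k\ge2$, and $d\ge4$, the factor $2/\sqrt3$ is the smallest enlargement that permits a query bound independent of the centers. In the sense of Corollary 4.3, the exact first-order theory of [15] for one ball has no counterpart for two.

Two questions remain open. In dimension three, our results place the threshold between $\sqrt5/2$ and $2/\sqrt3$, and in the plane we have no nontrivial lower bound. Also, our upper bound needs continuity and total convexity. It therefore does not cover entropy-type functionals, which [15] treats on a single ball.

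## Appendix A. Technical Preliminaries

Besides the minimax and separation theorems in finite dimensions, we use the following standard results.

**Gluing [2, §5.3].** For any $\mu\in\mathcal P_2(\mathbb R^d)$ there is a plan with $X\sim\mu$ and $\|X-Y_i\|_2=W_2(\mu,\nu_i)$ for all $i$.

**Lagrange multipliers [17, §8.3].** Let $\phi_0,\dots,\phi_k$ be real convex functions on a convex subset of a vector space. Suppose $\phi_1,\dots,\phi_k$ are all negative at some point. If $x$ minimizes $\phi_0$ subject to $\phi_i\le0$ for $i\in[k]$, then there are $\lambda_i\ge0$ with $\lambda_i\phi_i(x)=0$ such that $x$ minimizes $\phi_0+\sum_i\lambda_i\phi_i$ on the whole set.

**Moreau envelope.** Let $f(p,x)$ be jointly convex and $L$-Lipschitz in $x$. For $\tau>0$, set

$$
f_\tau(p,x):=\min_{x'}\Big\{f(p,x')+\frac{\|x-x'\|^2}{2\tau}\Big\}.
$$

Then $f_\tau$ is jointly convex and $f-\tau L^2/2\le f_\tau\le f$. Each $f_\tau(p,\cdot)$ is $L$-Lipschitz and has a $(1/\tau)$-Lipschitz gradient.

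**Hoeffding's inequality [13].** If independent centered random variables $S_\ell$ take values in intervals of lengths $L_\ell$, not all zero, then $\mathbb P(\sum_\ell S_\ell\le-a)\le\exp(-2a^2/\sum_\ell L_\ell^2)$ for $a>0$.

**Label Cover [3, 21].** An instance consists of a bipartite graph with edge set $E\ne\emptyset$, a finite alphabet $\Sigma$, and a map $\pi_{vw}:\Sigma\to\Sigma$ for each edge $(v,w)$. A labeling of the vertices satisfies $(v,w)$ if $\pi_{vw}$ sends the label of $w$ to the label of $v$. For every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta^2$ of them.

## Appendix B. Proofs

### B.1. Auxiliary Lemmas

The first lemma is the source of the constant $\kappa$ in the upper bound.

**Lemma B.1 (rounding in a Hilbert space).** *Let $X$, $Y_i$, and $A_i$, $i\in[k]$, be points of a real Hilbert space with $\langle X-A_i,A_i-Y_i\rangle=0$ for all $i$. Then some convex combination $Z$ of the $A_i$ satisfies $\|Z-Y_i\|^2\le\frac43\|X-Y_i\|^2$ for all $i$.*

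*Proof.* Translate so that $X=0$. The hypothesis becomes $\|A_i-Y_i/2\|=\|Y_i\|/2$. For $\alpha\in\Delta_k$, put

$$
\bar A=\sum_i\alpha_iA_i,\qquad\bar Y=\sum_i\alpha_iY_i,\qquad S=\Big(\sum_i\alpha_i\|Y_i\|^2\Big)^{1/2},\qquad m=\|\bar Y\|.
$$

Since $\bar A-\bar Y=\sum_i\alpha_i(A_i-Y_i/2)-\bar Y/2$, we have $\|\bar A-\bar Y\|\le(S+m)/2$. Also,

$$
\sum_i\alpha_i\|\bar A-Y_i\|^2=\|\bar A-\bar Y\|^2+\sum_i\alpha_i\|Y_i-\bar Y\|^2.\tag{B.1}
$$

The right-hand side is at most

$$
\frac{(S+m)^2}4+S^2-m^2=\frac43S^2-\frac{(S-3m)^2}{12}\le\frac43S^2 .
$$

Now consider

$$
\Psi(\theta,\alpha):=\sum_i\alpha_i\Big(\Big\|\sum_j\theta_jA_j-Y_i\Big\|^2-\frac43\|Y_i\|^2\Big)
$$

on $\Delta_k\times\Delta_k$. It is continuous, convex in $\theta$, and linear in $\alpha$, and we have shown that $\Psi(\alpha,\alpha)\le0$. By the minimax theorem, some $\theta$ satisfies $\Psi(\theta,\alpha)\le0$ for all $\alpha$. Taking $\alpha=\mathbf e_i$ proves the claim. ∎

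Let $\mathcal H:=\prod_iL^2(\nu_i;\mathbb R^d)$, and let $\mathcal A\subset\mathcal H$ consist of the tuples $a^\gamma=(a_1^\gamma,\dots,a_k^\gamma)$ of feasible plans.

**Lemma B.2 (the set of barycentric projections).** *The set $\mathcal A$ is nonempty, convex, and closed. Every $a\in\mathcal A$ satisfies $\|a_i-\mathrm{Id}\|_{L^2(\nu_i)}\le r_i$ for all $i$.*

*Proof.* Gluing a measure in $\mathcal C_1$ to the centers gives a feasible plan. The bound follows from $a_i^\gamma(Y_i)-Y_i=\mathbb E(X-Y_i\mid Y_i)$. The map $a_i^\gamma$ is characterized by

$$
\int\langle a_i^\gamma,\varphi\rangle\,d\nu_i=\int\langle x,\varphi(y_i)\rangle\,d\gamma\quad\text{for all bounded continuous }\varphi.\tag{B.2}
$$

Hence it is affine in $\gamma$. Mixtures of feasible plans are feasible, so $\mathcal A$ is convex.

Suppose $a^{\gamma_j}\to a$ in $\mathcal H$, with each $\gamma_j$ feasible. These plans have uniformly bounded second moments, so a subsequence converges narrowly to a plan $\gamma$. Lower semicontinuity shows that $\gamma$ is feasible. The integrand on the right of (B.2) is continuous and grows at most linearly, so it is uniformly integrable. Passing to the limit gives $a=a^\gamma$. ∎

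### B.2. Proofs for Section 2

*Proof of Lemma 2.3.* Let $X_1,\dots,X_m$ be conditionally independent copies of $X$ given $Y$, and let $\bar X_m$ be their average. Total convexity gives $J[\bar X_m]\le J[X]$. Moreover,

$$
\|\bar X_m-\mathbb E(X\mid Y)\|_2^2=\frac1m\|X-\mathbb E(X\mid Y)\|_2^2\to0 .
$$

The claim follows by continuity. ∎

*Proof of Proposition 2.5.* The integral in (2.2) is finite and convex in $p\in\mathbb R^m$. It is therefore continuous, and the minimum exists. Write $J=J_{f,P}$.

If $p,p'$ are minimizers for $X,X'$, using $(1-t)p+tp'$ for $(1-t)X+tX'$ proves total convexity. Using $p$ for $X'$ gives $J[X']\le J[X]+L\,\mathbb E\|X-X'\|$. This proves (i).

For (ii), let $p$ be any minimizer for $X\sim\mu$, and put $\xi=\nabla_xf(p,\cdot)$. Keeping $p$ fixed gives

$$
J[X+H]\le J[X]+\langle\xi(X),H\rangle_2+\tfrac\beta2\|H\|_2^2 .
$$

By convexity and the same bound for $-H$,

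$$
J[X+H]\ge2J[X]-J[X-H]\ge J[X]+\langle\xi(X),H\rangle_2-\tfrac\beta2\|H\|_2^2 .
$$

Thus $J$ is Wasserstein differentiable. Comparing with (2.1) in the direction $(\xi-\nabla J(\mu))(X)$ shows that $\nabla J(\mu)=\xi$. The first inequality is then $\beta$-smoothness. ∎

### B.3. Proofs for Section 3

Extend $R$ to $\mathcal H$ by $R(a):=\max_iJ((a_i)_\#\nu_i)$. This function is continuous and convex whenever $J$ is continuous and totally convex. If $J$ is also Wasserstein differentiable, then by (2.1) its $i$th term has gradient $\nabla J((a_i)_\#\nu_i)\circ a_i$ with respect to $a_i$.

*Proof of Theorem 3.1.* By Lemma B.2, $\mathcal A$ is weakly compact. The function $R$ is weakly lower semicontinuous, so it attains its minimum on $\mathcal A$. For $\mu\in\mathcal C_1$, gluing gives a feasible plan $\gamma$ with $X\sim\mu$, and Lemma 2.3 gives $R(\gamma)\le J(\mu)$. This proves (i).

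For (ii), let $A_i=a_i^\gamma(Y_i)$. The vector $X-A_i$ is orthogonal to every square-integrable function of $Y_i$, and in particular to $A_i-Y_i$. Lemma B.1 gives the distance bounds in (3.2). Total convexity gives $J[Z]\le\sum_j\theta_jJ[A_j]\le R(\gamma)$. If $k=1$, then $Z=A_1$, and Lemma B.2 gives $\|Z-Y_1\|_2\le r_1$. ∎

*Proof of Theorem 3.2.* Keep the functions $g_i$ fixed. For $\omega\in\Delta_k$, $\lambda\in[0,\infty)^k$, and an arbitrary plan $\gamma'$ of $(X',Y_1',\dots,Y_k')$, define

$$
\phi(\gamma'):=\sum_i\omega_i\langle g_i(Y_i'),X'\rangle_2=\sum_i\omega_i\langle g_i,a_i^{\gamma'}\rangle_{L^2(\nu_i)},
$$

$$
\mathcal L(\gamma'):=\phi(\gamma')+\sum_i\lambda_i\big(\|X'-Y_i'\|_2^2-r_i^2\big).
$$

*Step 1: (iii) and (iv) hold if and only if $\gamma$ minimizes $\mathcal L$ over all plans.* Put $\Lambda=\sum_i\lambda_i$ and $B'=\sum_i(2\lambda_iY_i'-\omega_ig_i(Y_i'))$. Up to a constant that does not depend on the plan,

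$$
\mathcal L(\gamma')=\Lambda\|X'\|_2^2-\langle B',X'\rangle_2 .
$$

If $\Lambda>0$, this equals $\Lambda\|X'-B'/(2\Lambda)\|_2^2-\|B'\|_2^2/(4\Lambda)$. It is minimal exactly when $2\Lambda X'=B'$ and the coupling of the centers maximizes $\|B'\|_2$. These are (iii) and (iv).

If $\Lambda=0$, then $\mathcal L$ is unbounded below unless $B'=0$ under every coupling, in which case it is constant. Conditions (iii) and (iv) together say precisely that $B'=0$ under every coupling.

*Step 2: sufficiency.* Let $\gamma'$ be feasible. Step 1 and (ii) give $\phi(\gamma')\ge\mathcal L(\gamma')\ge\mathcal L(\gamma)=\phi(\gamma)$. By convexity and (i),

$$
R(\gamma')\ge\sum_i\omega_iJ(\mu_i^{\gamma'})\ge\sum_i\omega_iJ(\mu_i^\gamma)+\phi(\gamma')-\phi(\gamma)\ge R(\gamma).
$$

Thus $\gamma$ solves (3.1). By Theorem 3.1, its roundings are $(\kappa,0)$-solutions.

*Step 3: necessity.* Let $\gamma$ solve (3.1), and let $I=\{i:J(\mu_i^\gamma)=R(\gamma)\}$. The convex set

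$$
\Big\{\big(\langle g_i,a_i-a_i^\gamma\rangle_{L^2(\nu_i)}\big)_{i\in I}:\ a\in\mathcal A\Big\}
$$

does not meet the open negative orthant. Otherwise, a short step from $a^\gamma$ toward some $a\in\mathcal A$ would decrease $R$.

Separation gives $\omega\in\Delta_k$, supported on $I$, for which $\gamma$ minimizes $\phi$ over feasible plans. The function $\phi$ and the constraints are affine under mixtures. Gluing $\mu_0$ to the centers gives a strictly feasible plan. The multiplier theorem now provides $\lambda$ such that (ii) holds and $\gamma$ minimizes $\mathcal L$. Step 1 gives (iii) and (iv). ∎

*Proof of Theorem 3.4.* Let $\rho^2=\sum_ir_i^2$, let $\Pi$ be the projection onto $\mathcal A$, and let $a^\ast$ minimize $R$ on $\mathcal A$. Start from $a^1=\Pi(\mathrm{Id},\dots,\mathrm{Id})$. Lemma B.2 and the nonexpansiveness of $\Pi$ give $\|a^1-a^\ast\|_{\mathcal H}\le\rho$.

At an iterate $a^j$, query the $k$ measures $(a_i^j)_\#\nu_i$. This gives $R(a^j)$. The gradient $g^j\in\mathcal H$ of a maximal term is a subgradient of $R$ with norm at most $G$. Set $a^{j+1}=\Pi(a^j-\varepsilon G^{-2}g^j)$. Then

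$$
\|a^{j+1}-a^\ast\|_{\mathcal H}^2\le\|a^j-a^\ast\|_{\mathcal H}^2-\frac{2\varepsilon}{G^2}\big(R(a^j)-R^\ast\big)+\frac{\varepsilon^2}{G^2}.
$$

Summing over $T=\lceil G^2\rho^2/\varepsilon^2\rceil$ iterations yields $\min_{j\le T}R(a^j)\le R^\ast+\varepsilon\le J^\ast+\varepsilon$. Choose a feasible plan that induces the best iterate, and output a rounding of it. Projection, the choice of the plan, and rounding need no queries. Theorem 3.1 gives both claims. ∎

*Proof of Proposition 3.5.* Run the preceding method on each ball separately. This gives maps $a_i$ with $\|a_i-\mathrm{Id}\|_{L^2(\nu_i)}\le r_i$ and $J((a_i)_\#\nu_i)\le J^\ast+\varepsilon$. By gluing, choose a plan with $\|X-Y_i\|_2\le\vartheta r_i$ for all $i$, and put $A_i=a_i(Y_i)$.

For $\alpha\in\Delta_k$, the first term on the right of (B.1) is at most $\sum_i\alpha_ir_i^2$. The second is at most $\sum_i\alpha_i\|Y_i-X\|_2^2\le\vartheta^2\sum_i\alpha_ir_i^2$. The minimax argument of Lemma B.1 gives a convex combination $Z$ of the $A_i$ with $\|Z-Y_i\|_2^2\le(1+\vartheta^2)r_i^2$ for all $i$. Total convexity gives $J[Z]\le J^\ast+\varepsilon$. ∎

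*Proof of Proposition 3.6.* Replacing $X$ by $\mathbb E(X\mid Y_1,\dots,Y_k)$ preserves feasibility and every $a_i^\gamma$. We may therefore assume that $X$ is a function of $\mathbf y=(y_1,\dots,y_k)\in\prod_i\operatorname{supp}\nu_i$.

Let $\pi_{\mathbf y}$ be the probability of $\mathbf y$, and put $b_{\mathbf y}=\pi_{\mathbf y}X(\mathbf y)$. Feasibility means that $\pi\ge0$ has marginals $\nu_i$ and that some numbers $v_{\mathbf y,i}\ge0$ satisfy

$$
\|b_{\mathbf y}-\pi_{\mathbf y}y_i\|^2\le\pi_{\mathbf y}v_{\mathbf y,i},\qquad\sum_{\mathbf y}v_{\mathbf y,i}\le r_i^2 .
$$

These are rotated second-order cone constraints, and they force $b_{\mathbf y}=0$ when $\pi_{\mathbf y}=0$. The values $a_i(y)=\nu_i(\{y\})^{-1}\sum_{\mathbf y:y_i=y}b_{\mathbf y}$ are linear in the variables.

It remains to minimize $\max_i\sum_y\nu_i(\{y\})f(p_i,a_i(y))$, with additional variables $p_1,\dots,p_k\in P$. Epigraph variables express this objective through polynomially many linear constraints. Finally, the distance bounds in (3.2) are $k$ convex quadratic inequalities in $\theta$. ∎

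### B.4. Proofs for Section 4

*Proof of Proposition 4.1.* (i) Any $n-1$ coordinates of a uniform point of $\mathcal V_i$ are independent uniform signs. Hence the map

$$
(v,D\ell)\mapsto\big(t(v-v_{s_\ell}\mathbf e_{s_\ell}),\,D\ell\big)
$$

pushes each $\nu_i$ to $\sigma_s$. It moves every point by squared distance $1+(n-1)(1-t)^2=r^2$. Thus $\sigma_s\in\mathcal C_1$.

Let $(u,D\ell)$ be an atom of $\sigma_s$. Then $h(\mathbf e_{s_\ell},u)=0$, and $h(\mathbf e_j,u)\le t\le M$ for every $j$. Since $2m\ell-m^2=\ell^2-(m-\ell)^2$, the maximum in (4.3) for $p=p^s$ equals $M\ell^2$. Averaging over $\ell$ gives $\int f(p^s,x)\,d\sigma_s(x)=0$.

(ii) Let $\mu\in\mathcal C_c$ and $p\in\mathcal B_\eta$. By gluing, choose $X=(U,Z)\sim\mu$ and $Y_i=(V_i,D\ell_i)\sim\nu_i$ with $\|X-Y_i\|_2\le cr$ for $i=1,2$. Put

$$
\zeta:=\frac{V_1+V_2}2\in\{-1,0,1\}^n .
$$

The vectors $V_1$ and $V_2$ differ in at least one coordinate. Therefore $\sum_j|\zeta_j|=\|\zeta\|^2\le n-1$.

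We bound $f(p,X)$ from below by choosing $m=\ell_1$ in (4.3) and this $\zeta$ in (4.2). Since $t(1-1/n)=1/2$ and $t\le1$,

$$
h(p_{\ell_1},U)\ge\langle\zeta,U\rangle-\tfrac12\|\zeta\|^2-\sqrt n\,\|p_{\ell_1}-\bar q\| .
$$

Since $2M\ell_1/D\le\eta$,

$$
M\Big(\frac{2\ell_1Z}D-\ell_1^2\Big)\ge M\ell_1^2-\eta\,|Z-D\ell_1| .
$$

The index $\ell_1$ is uniform on $[N]$. Thus the mean of $M\ell_1^2$ cancels the constant in (4.3), and $\mathbb E\|p_{\ell_1}-\bar q\|\le\eta$. Also, $\mathbb E|Z-D\ell_1|\le cr\le\sqrt{(n+3)/4}\le\sqrt n$. It follows that

$$
\mathbb Ef(p,X)\ge\mathbb E\big[\langle\zeta,U\rangle-\tfrac12\|\zeta\|^2\big]-2\sqrt n\,\eta .\tag{B.3}
$$

Using $\|V_i\|^2=n$ and expanding the squares, we obtain the identity

$$
\langle\zeta,U\rangle-\tfrac12\|\zeta\|^2=\|U-\tfrac12\zeta\|^2+n-\tfrac34\|\zeta\|^2-\tfrac12\big(\|U-V_1\|^2+\|U-V_2\|^2\big).
$$

Its expectation is at least

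$$
n-\tfrac34(n-1)-c^2r^2=\frac{n+3}4-c^2r^2=\delta .
$$

By (B.3) and the choice of $\eta$, we get $\mathbb Ef(p,X)\ge\delta/2$. Minimizing over $p\in P$ proves (ii). ∎

*Proof of Theorem 4.2.* Set

$$
\tau=\frac\delta{2(n+1)},\qquad b=\min\{\tau,1/n\},\qquad\varepsilon=\frac{b\delta}8 .
$$

These constants depend only on $n$ and $c$. Let $f_\tau$ be the Moreau envelope of (4.3). For $s\in[n]^N$, let $P_s=\operatorname{conv}(\mathcal B_\eta\cup\{p^s\})\subset\mathcal B_1$, and define

$$
F_0:=b\,J_{f_\tau,\mathcal B_\eta},\qquad F_s:=b\,J_{f_\tau,P_s}.
$$

By Proposition 2.5, these functionals are regular, since $b\sqrt{n+1}\le1$ and $b/\tau\le1$. We have $f-\delta/4\le f_\tau\le f$. Proposition 4.1 therefore gives

$$
F_0\ge2\varepsilon\ \text{ on }\mathcal C_c,\qquad\inf_{\mathcal C_1}F_s\le0\ \text{ for every }s.\tag{B.4}
$$

*Step 1: one query rarely reveals $s$.* Fix any $\mu\in\mathcal P_2(\mathbb R^{n+1})$, and let $s$ be uniform on $[n]^N$. We claim that

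$$
\mathbb P\big(F_s(\mu)=F_0(\mu)\ \text{ and }\ \nabla F_s(\mu)=\nabla F_0(\mu)\big)\ge1-e^{-\eta^2N}.\tag{B.5}
$$

The function $\Phi(p)=\int f_\tau(p,x)\,d\mu(x)$ is finite and convex on $\mathbb R^{nN}$. Let $p^\circ$ minimize it over $\mathcal B_\eta$. There is a subgradient $w\in\partial\Phi(p^\circ)$ with $\langle w,p-p^\circ\rangle\ge0$ for all $p\in\mathcal B_\eta$. Neither $p^\circ$ nor $w$ depends on $s$.

The set $\mathcal B_\eta$ is the Euclidean ball of radius $\eta\sqrt N$ around $\bar p=(\bar q,\dots,\bar q)$. Hence $\langle w,p^\circ-\bar p\rangle=-\eta\sqrt N\|w\|$. Suppose that

$$
\langle w,p^s-\bar p\rangle\ge-\eta\sqrt N\,\|w\|.\tag{B.6}
$$

Then $\langle w,p-p^\circ\rangle\ge0$ on all of $P_s$, so $p^\circ$ also minimizes $\Phi$ over $P_s$. The values of $F_s$ and $F_0$ at $\mu$ coincide. By Proposition 2.5(ii), both gradients equal $b\nabla_xf_\tau(p^\circ,\cdot)$.

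If $w=0$, then (B.6) always holds. Otherwise, its left-hand side is the sum of the independent centered variables $\langle w_\ell,\mathbf e_{s_\ell}-\bar q\rangle$. The $\ell$th takes values in an interval of length $\sqrt2\|w_\ell\|$. By Hoeffding's inequality, (B.6) fails with probability at most

$$
\exp\Big(-\frac{2\eta^2N\|w\|^2}{2\|w\|^2}\Big)=e^{-\eta^2N}.
$$

This proves (B.5).

*Step 2: adaptive methods.* Fix the random seed of the method and run it on $F_0$. Its queries and its output form a list of at most $T+1$ measures, none depending on $s$. By (B.5), except with probability $(T+1)e^{-\eta^2N}$, the functionals $F_s$ and $F_0$ have the same value and gradient at every measure in this list.

On that event, induction over the queries shows that the run on $F_s$ is identical to the run on $F_0$. Its output $\mu$ either lies outside $\mathcal C_c$ or satisfies $F_s(\mu)=F_0(\mu)\ge2\varepsilon$. By (B.4), it is not a $(c,\varepsilon)$-solution for $F_s$.

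Averaging over the seed, the success probability for uniform $s$ is at most $(T+1)e^{-\eta^2N}$. The same bound therefore holds for some fixed $s$. ∎

*Proof of Corollary 4.3.* The set $\mathcal C_c$ is narrowly closed and has bounded second moments, so it is compact for $W_1$. By Proposition 2.5(i), $F_0$ has a minimizer $\mu^\circ$ on $\mathcal C_c$. The test accepts $\mu^\circ$ for $F_0$.

Apply (B.5) to $\mu^\circ$ and to the at most $T$ measures queried in that run. Since $(T+1)e^{-\eta^2N}<1$, some $F_s$ has the same values and gradients as $F_0$ at all of them. The test then accepts $\mu^\circ$ for $F_s$ as well. By (B.4), $F_s(\mu^\circ)\ge2\varepsilon\ge\inf_{\mathcal C_1}F_s+2\varepsilon$. ∎

### B.5. Proof for Section 5

*Proof of Theorem 5.1.* Take $\delta$ and $\eta$ as in Section 4, with $\eta<1$. We reduce from Label Cover with soundness $\eta^2$ and its fixed alphabet $\Sigma$.

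Index the blocks by triples $\ell=(v,w,\varphi)$, where $(v,w)\in E$ and $\varphi:\Sigma\to[n]$ is any function. Thus $N=|E|\,n^{|\Sigma|}$. Let $Q$ be the polytope with variables $\rho\in[0,1]$ and $y_v\in[0,\infty)^\Sigma$, one vector for each vertex, defined by

$$
\sum_{a\in\Sigma}y_v(a)=\rho\quad\text{for every vertex }v,
$$

$$
y_v(a)=\sum_{a':\,\pi_{vw}(a')=a}y_w(a')\quad\text{for every }(v,w)\in E\text{ and }a\in\Sigma .
$$

It contains the origin. Define an affine map on $Q$ by

$$
p_{(v,w,\varphi)}(y):=\bar q+\sum_{a\in\Sigma}y_v(a)\big(\mathbf e_{\varphi(a)}-\bar q\big),\tag{B.7}
$$

and let $P$ be its image. Each vector in (B.7) belongs to $\Delta_n$, so $P$ is a nonempty compact convex subset of $\mathcal B_1$.

The reduction outputs the balls (4.1) and the functional

$$
J(\mu):=\frac1nJ_{f,P}(\mu)=\min_{(\rho,y)\in Q}\int\frac1nf(p(y),x)\,d\mu(x).
$$

This functional is polyhedral and 1-Lipschitz. Since $n$, $\eta$, and $\Sigma$ are fixed, all the data are rational and computable in polynomial time. Put $\varepsilon=\delta/(4n)$.

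Suppose some labeling satisfies every edge. Take $\rho=1$, and let $y_v$ be the indicator of the label of $v$. This is a point of $Q$, and each vector in (B.7) is a standard basis vector. Thus $p^s\in P$ for some $s$. Proposition 4.1(i) gives $\inf_{\mathcal C_1}J\le0$.

Suppose instead that every labeling satisfies at most a fraction $\eta^2$ of the edges. Let $(\rho,y)\in Q$ with $\rho>0$, and label the vertices independently according to the distributions $y_v/\rho$. By the edge constraints, $(v,w)$ is satisfied with probability $\|y_v\|^2/\rho^2$. Consequently,

$$
\frac1{|E|}\sum_{(v,w)\in E}\|y_v\|^2\le\eta^2\rho^2\le\eta^2 .
$$

This also holds when $\rho=0$.

For a uniformly random $\varphi$, the vectors $\mathbf e_{\varphi(a)}-\bar q$, $a\in\Sigma$, are independent, centered, and of squared norm $1-1/n$. Hence (B.7) gives

$$
\frac1N\sum_\ell\|p_\ell(y)-\bar q\|^2=\Big(1-\frac1n\Big)\frac1{|E|}\sum_{(v,w)\in E}\|y_v\|^2\le\eta^2 .
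$$

Thus $P\subset\mathcal B_\eta$, and Proposition 4.1(ii) gives $\inf_{\mathcal C_c}J\ge\delta/(2n)=2\varepsilon$. ∎
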